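\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,geometry,hyperref}
\biboptions{sort&compress}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{alg}{Algorithm}
\newdefinition{rmk}{Remark}
\newdefinition{exa}{Example}
\newproof{pf}{Proof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Bing}{\operatorname{Bing}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bo}{\bar\omega}

\begin{document}

\begin{frontmatter}

\title{Equilibrium directions of the randomized Gauss--Seidel method and its extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean error of the randomized Gauss--Seidel method turns towards the smallest singular vector, but the error of a single run keeps changing its direction. We ask for the long-run distribution of this direction. For every list of singular values, we find it exactly when the column directions follow the maximum entropy law compatible with that list, which is a Bingham law with density proportional to $e^{-a^TBa}$. The error direction is then a reversible Markov chain, and its equilibrium density is proportional to $e^{+\xi^TB\xi}$. A relaxation parameter acts as a temperature. The same solution gives all the Lyapunov exponents, and no other column law with a positive continuous density makes the standard method reversible. The formulas describe typical matrices with many unit columns and given singular values, and they carry over to the extended method. In high dimension, a small singular value has a convergence rate of its own only if it lies below an explicit threshold.
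\end{abstract}

\end{frontmatter}

\section{Introduction}
Given $A\in\R^{m\times n}$ and $b\in\R^m$, consider the linear least squares problem
\begin{equation}\label{ls}
\min_{x\in\R^n}\|b-Ax\|_2^2
\end{equation}
and its minimum norm solution $x_\star=A^\dag b$. The randomized Gauss--Seidel (RGS) method of Leventhal and Lewis \cite{LL} minimizes over one random coordinate at a time. It is the column counterpart of the randomized Kaczmarz (RK) method \cite{SV}, and $Ax_k$ converges linearly to $Ax_\star$ for every $A$. The randomized extended Gauss--Seidel (REGS) method \cite{MNR,Du} adds a row step and recovers $x_\star$ itself.

Jiao, Jin and Lu \cite{JJL} and Steinerberger \cite{St} studied how the RK error is distributed over the singular vectors. Zhang and Li \cite{ZL} asked for the ultimate directions of the RGS and REGS methods. They computed the mean of each singular component of the error and found that the component of the smallest nonzero singular value decays most slowly. They also computed the mean squared cosine of the angle between two consecutive RGS errors. That angle does not tend to zero, because its cosine is the factor by which the error shrinks. The ultimate direction is therefore a probability distribution, and first moments do not identify it.

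This leads to the question studied here. \emph{What is the equilibrium distribution of the error direction, and what do the singular values say about it?} Stationary laws of products of random matrices are rarely explicit. Chen and Powell \cite{CP} studied the almost sure convergence of the RK method with random directions, where uniformly distributed directions permit exact computation. Agaskar, Wang and Lu \cite{AWL} obtained the exact mean square error and a nonrigorous approximation of the almost sure rate. Paquette, Lee, Pedregosa and Paquette \cite{PLPP} derived a Volterra equation for stochastic gradient descent in a high-dimensional limit and found a phase transition in its rate. We know of no exact equilibrium law for these methods with an anisotropic spectrum in dimension three or more.

In this paper, we give such a law for every spectrum and every rank $r\ge3$. The singular values fix the second moments of the column directions. Among all laws with these moments, the Bingham law \cite{Bi} has maximum entropy. For this law we prove that the error direction is reversible, with a Bingham equilibrium of the opposite sign, and we obtain the whole Lyapunov spectrum (Theorem~\ref{t:main}). We prove that reversibility characterizes the Bingham laws (Theorem~\ref{t:char}). We then transfer the equilibrium and the rate to typical finite matrices (Theorems~\ref{t:fin} and~\ref{t:typ}), and the equilibrium to the REGS method (Theorem~\ref{t:regs}). Finally, we evaluate the formulas in high dimension (Theorem~\ref{t:high}). The statements about finite matrices are limits in which the number of columns grows at fixed rank. We do not claim a formula for an arbitrary individual matrix.

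The key is to complete one RGS step to an involution on pairs of directions. This involution is a form of the Yang--Baxter map that describes the collision of two matrix solitons; see Goncharenko and Veselov \cite{GV}. Product invariant measures of related maps appear in the theory of integrable lattice models \cite{KIP,SU}. The map is thus known. What is new, as far as we know, is its identification with the RGS step and the consequences listed above.

Section~\ref{s2} contains notation and two preliminary lemmas. Sections~\ref{s3} and~\ref{s4} treat the RGS and REGS methods, respectively. Section~\ref{s5} gives the high-dimensional limit and examples.

\section{Notations and preliminaries}\label{s2}
We write $A^{(i)}$ for the $i$th row of a matrix or the $i$th entry of a vector, $A_{(j)}$ for the $j$th column, $\mathcal R(A)$ for the column space, and $e_{(j)}$ for the $j$th column of $I$. Vector norms are Euclidean. The matrix $A$ has rank $r\ge3$ and thin singular value decomposition $A=U\Sigma V^T$, where $U=[u_1,\dots,u_r]$, $V=[v_1,\dots,v_r]$ and $\sigma_1\ge\dots\ge\sigma_r>0$. We set
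\[
\theta_\ell=\sigma_\ell^2/\|A\|_F^2,\qquad \Theta=\diag(\theta_1,\dots,\theta_r).
\]

A \emph{direction} is a unit vector of $\R^r$ up to sign. Let $\G_d$ be the set of orthogonal projectors of rank $d$ on $\R^r$. We identify a direction $a$ with $aa^T\in\G_1$. Densities on $\G_d$ refer to the uniform, that is, rotation invariant, probability measure.

The \emph{column law} of $A$ gives mass $\|A_{(j)}\|^2/\|A\|_F^2$ to the direction of $U^TA_{(j)}$. The \emph{row law} gives mass $\|A^{(i)}\|^2/\|A\|_F^2$ to the direction of $(A^{(i)}V)^T$. Under both laws, $\E[aa^T]=\Theta$.

For a symmetric matrix $B$, let $\Bing_d(B)$ be the law on $\G_d$ with density proportional to $e^{-\tr(BN)}$, and write $\Bing=\Bing_1$. Adding a multiple of $I$ to $B$ does not change this law. The following fact is classical \cite{Bi}.

\begin{lem}\label{l:B}
For every positive diagonal $\Theta$ of trace one there is a matrix $B=\diag(\beta_1,\dots,\beta_r)$, unique up to a multiple of $I$, such that $\E[aa^T]=\Theta$ under $\Bing(B)$. Moreover, $\theta_j-\theta_\ell$ and $\beta_\ell-\beta_j$ have the same sign.
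\end{lem}

\begin{pf}
On diagonal matrices of trace zero, the function $B\mapsto\log\int e^{-a^TBa}\,da+\tr(B\Theta)$ is strictly convex. It is coercive because $\tr(B\Theta)>\min_\ell\beta_\ell$ for $B\ne0$. Its unique critical point matches the diagonal moments, and the other moments vanish by symmetry. For the last claim, pair each $a$ with the vector obtained by exchanging its entries $j$ and $\ell$. \qed
\end{pf}

From now on $B$ is this matrix and $\mu=\Bing(B)$, unless stated otherwise. Since its log-density is linear in $aa^T$, the law $\mu$ has maximum entropy among the laws with second moment $\Theta$.

The next lemma is a standard compactness argument. We use it to pass from $\mu$ to finite matrices.

\begin{lem}\label{l:stab}
Let $S$ and $\Omega$ be compact metric spaces, let $F:S\times\Omega\to S$ be Borel, and let $\nu_n\to\nu$ weakly on $\Omega$. Assume that, for each $s$, the map $F$ is continuous at $(s,\alpha)$ for $\nu$-almost every $\alpha$. Assume also that the chain $s_k=F(s_{k-1},\alpha_k)$, with independent $\alpha_k\sim\nu$, has a unique stationary law $\pi$. Let $\phi$ be bounded, Borel and continuous $\pi$-almost everywhere. Then there are $\varepsilon_n\to0$ such that, from any starting point, the chain driven by $\nu_n$ satisfies
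\[
\limsup_{k\to\infty}\Big|\frac1k\sum_{t=1}^k\phi(s_t)-\int\phi\,d\pi\Big|\le\varepsilon_n\quad\text{almost surely}.
\]
\end{lem}

\begin{pf}
By approximation from above and below, we may assume that $\phi$ is continuous. Let $K_n$ and $K$ be the transition operators. If $s_n\to s$, the continuous mapping theorem gives $K\phi(s_n)\to K\phi(s)$ and $K_n\phi(s_n)\to K\phi(s)$. Hence $K\phi$ is continuous and $K_n\phi\to K\phi$ uniformly. By induction, $K_n^l\phi\to K^l\phi$ uniformly for each $l$.

As $L\to\infty$, every weak limit of $L^{-1}\sum_{l<L}K^l(s_L,\cdot)$, with arbitrary $s_L\in S$, is stationary and so equals $\pi$. Thus $L^{-1}\sum_{l<L}K^l\phi\to\int\phi\,d\pi$ uniformly. By the strong law for bounded martingale differences, the time averages of $\phi$ and of $L^{-1}\sum_{l<L}K_n^l\phi$ along the $n$th chain differ by $o(1)$ almost surely. Choose first $L$ and then $n$ large. \qed
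\end{pf}

Let $Z_k$ be a quantity computed from a run on the $n$th matrix of a sequence. We write $Z_k\rightsquigarrow z$ if there are $\varepsilon_n\to0$, independent of $b$ and of the initial guesses, such that $\limsup_k|Z_k-z|\le\varepsilon_n$ almost surely on the event that the error never vanishes.

\section{Equilibrium directions of the RGS method}\label{s3}
Algorithm~\ref{a1} states the RGS method with a relaxation parameter $\omega\in(0,2)$. The standard method has $\omega=1$. We put
\[
\bo=2-\omega,\qquad \tau=\omega/\bo .
\]

\begin{alg}\label{a1}
The RGS method
\begin{enumerate}[]
\item INPUT: $A$, $b$, $\omega$, $x_0\in\R^n$
\item For $k=1,2,\dots$ do
\item \quad Draw a column index $j$ with probability $\|A_{(j)}\|^2/\|A\|_F^2$
\item \quad Set $x_k=x_{k-1}-\omega\,\dfrac{A_{(j)}^T(Ax_{k-1}-b)}{\|A_{(j)}\|^2}\,e_{(j)}$
\item End for
\end{enumerate}
\end{alg}

Define the error in singular coordinates and its direction by
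\[
y_k=U^T(Ax_k-Ax_\star)/\|A\|_F,\qquad \xi_k=y_k/\|y_k\|.
\]
Since $A^T(b-Ax_\star)=0$, we have
\begin{equation}\label{rec}
y_k=(I-\omega a_ka_k^T)\,y_{k-1},
\end{equation}
where the $a_k$ are independent samples from the column law. The RK error for a consistent system obeys the same recursion with the row law. Hence this section also applies to the RK method, in particular for tall matrices of full column rank. The known results read as follows.

\begin{thm}[{\cite[Theorems 2 and 4]{ZL}}]\label{t:ZL}
Let $\omega=1$. Then $\E[y_k^{(\ell)}]=(1-\theta_\ell)^ky_0^{(\ell)}$. If the error does not vanish, then $\E[\langle\xi_k,\xi_{k+1}\rangle^2]=1-\E[\xi_k^T\Theta\xi_k]$.
\end{thm}

The second identity gives the size of a turn of $\xi_k$. Our starting point is to record the direction of the turn as well. We do this for subspaces of any dimension $1\le d\le r-1$. For $N\in\G_d$ and a direction $a$ with $0<a^TNa<1$, define
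\[
\Phi(N,a)=(N',a'),\qquad \mathcal R(N')=(I-\omega aa^T)\mathcal R(N),\qquad a'=\frac{(I-\bo N)a}{\|(I-\bo N)a\|},
\]
with $N'\in\G_d$. When $d=1$ and $\omega=1$, the vector $a'$ is the tangent direction in which the normalized error starts to turn.

\begin{lem}\label{l:ex}
The map $\Phi$ is an involution, it preserves the uniform measure on $\G_d\times\G_1$, and
\begin{equation}\label{cons}
N'-N=\tau\,(a'a'^T-aa^T).
\end{equation}
The matrix $I-\omega aa^T$ multiplies $d$-dimensional volume in $\mathcal R(N)$ by $(1-\omega\bo\,a^TNa)^{1/2}$.
\end{lem}

\begin{pf}
Put $\kappa=\|Na\|$, $p=Na/\kappa$ and $D=1-\omega\bo\kappa^2>0$. Then $N=N_0+pp^T$, where $N_0$ is a projector with $N_0p=N_0a=0$. The matrix $I-\omega aa^T$ fixes $\mathcal R(N_0)$ pointwise and sends $p$ to $p-\omega\kappa a$. Both $p-\omega\kappa a$ and $a-\bo\kappa p$ have squared norm $D$. This gives the volume factor and
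\[
N'=N_0+p'p'^T,\qquad p'=\frac{p-\omega\kappa a}{\sqrt D},\qquad a'=\frac{a-\bo\kappa p}{\sqrt D}.
\]
With $Q=\bo\kappa\,pp^T-pa^T-ap^T+\omega\kappa\,aa^T$, expansion gives
\[
D(p'p'^T-pp^T)=\omega\kappa Q,\qquad D(a'a'^T-aa^T)=\bo\kappa Q,
\]
which proves (\ref{cons}). Further expansion gives
\[
\langle p',a'\rangle=-\kappa,\qquad p'+\omega\kappa a'=\sqrt D\,p,\qquad a'+\bo\kappa p'=\sqrt D\,a .
\]
Hence $\|N'a'\|=\kappa$ and $\Phi(N',a')=(N,a)$.

The level sets of $\kappa$ in $\G_d\times\G_1$ are the orbits of the orthogonal group. Conditionally on $\kappa$, the uniform measure is the unique invariant probability measure of the orbit. The map $\Phi$ preserves each orbit and commutes with the group. It therefore preserves each conditional measure. \qed
\end{pf}

\begin{rmk}
In the notation of \cite{GV}, the soliton parameters are proportional to $-\bo$ and $\omega$, and (\ref{cons}) is one coefficient of the refactorization identity. The standard RGS method is the degenerate case of opposite parameters.
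\end{rmk}

\begin{rmk}
Identity (\ref{cons}) holds for every matrix $A$, and it is trivially true when $a^TNa=0$, or when $a^TNa=1$ and $\omega\neq1$. Along any run whose error does not vanish, it telescopes to
\[
\sum_{t=1}^ka_t'a_t'^T=\sum_{t=1}^ka_ta_t^T+\frac1\tau(\xi_k\xi_k^T-\xi_0\xi_0^T).
\]
So $k^{-1}\sum_{t\le k}a'_ta_t'^T\to\Theta$ almost surely. The directions in which the error turns thus encode all the left singular vectors and normalized singular values of $A$.
\end{rmk}

We now state the main result. For independent directions $a_k$, let
\[
G_k=(I-\omega a_ka_k^T)\cdots(I-\omega a_1a_1^T),\qquad (N_k,a_k')=\Phi(N_{k-1},a_k).
\]
Then $N_k$ projects onto $G_k\mathcal R(N_0)$. Let $\lambda_i=\lim_kk^{-1}\log\sigma_i(G_k)$ be the Lyapunov exponents, where $\sigma_i(G_k)$ is the $i$th largest singular value.

\begin{thm}\label{t:main}
Let the $a_k$ have law $\mu=\Bing(B)$, let $1\le d\le r-1$, and set
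\[
\pi_d=\Bing_d(-B/\tau).
\]
\begin{enumerate}
\item[(i)] The chain $N_k$ is reversible with respect to $\pi_d$. If $N_0\sim\pi_d$, then $a_1',\dots,a_k'$ are independent with law $\mu$, and they are independent of $N_k$.
\item[(ii)] Uniformly in $\xi_0$, the law of $\xi_k$ converges geometrically in total variation to
\begin{equation}\label{eq}
\pi_1(d\xi)\ \propto\ \exp\Big(\frac{2-\omega}{\omega}\,\xi^TB\xi\Big)\,d\xi .
\end{equation}
\item[(iii)] The Lyapunov exponents are given by
\begin{equation}\label{lyap}
\lambda_1+\dots+\lambda_d=\frac12\iint\log(1-\omega\bo\,a^TNa)\,\mu(da)\,\pi_d(dN).
\end{equation}
\end{enumerate}
\end{thm}

\begin{pf}
(i) The density of $\pi_d\otimes\mu$ is proportional to $\exp\tr\big(B(N/\tau-aa^T)\big)$. By (\ref{cons}), this function is invariant under $\Phi$. So is the uniform measure, and hence so is $\pi_d\otimes\mu$. Since $\Phi$ is an involution, $(N,N')$ and $(N',N)$ have the same law under $\pi_d\otimes\mu$, which is reversibility. For the second claim, suppose that $(N_{k-1},a_1',\dots,a_{k-1}')$ has law $\pi_d\otimes\mu^{\otimes(k-1)}$. The direction $a_k$ is independent of these variables, and applying $\Phi$ to $(N_{k-1},a_k)$ completes the induction.

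(ii) The density of $\mu$ is bounded below, so the transition kernel dominates a positive multiple of the kernel for uniform $a$. Write $a=\cos\alpha\,\xi+\sin\alpha\,q$ with $0<\alpha<\pi/2$ and a unit vector $q\perp\xi$. The next direction is that of
\begin{equation}\label{polar}
(1-\omega\cos^2\alpha)\,\xi-\omega\cos\alpha\sin\alpha\;q .
\end{equation}
For uniform $a$, the vector $q$ is uniform and independent of $\alpha$, and $\alpha$ has a positive density. The angle between (\ref{polar}) and $\xi$ is a nonconstant analytic function of $\alpha$. Hence the kernel has a density bounded below on an annulus of fixed radii around $\xi$. Its square has a density bounded below on a ball of fixed radius around $\xi$. Since $\G_1$ is compact and connected, some power has a density bounded below everywhere. This is Doeblin's condition, and (ii) follows from (i).

(iii) Take $N_0\sim\pi_d$, independent of the $a_k$. We apply the multiplicative ergodic theorem, which allows singular matrices \cite{Ru}, to $\bigwedge^dG_k$. Almost surely, all $d$-vectors outside a proper subspace grow at the rate $\lambda_1+\dots+\lambda_d$. The $d$-planes represented in such a subspace form a null set, and $\pi_d$ has a density. By the volume formula of Lemma~\ref{l:ex},
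\[
\frac1{2k}\sum_{t=1}^k\log(1-\omega\bo\,a_t^TN_{t-1}a_t)\to\lambda_1+\dots+\lambda_d\quad\text{almost surely}.
\]
The summands are stationary. They are integrable, because $\mu$ has a bounded density and $a^TNa$ has a beta law for uniform $a$. Birkhoff's theorem now gives (\ref{lyap}). \qed
\end{pf}

\begin{rmk}
Formula (\ref{eq}) is a Gibbs law at temperature $\tau$. For the standard method, the equilibrium density is the reciprocal of the column density, up to a constant. By Lemma~\ref{l:B}, its mode is $u_r$ when $\sigma_r$ is simple, and the mean squared component along $u_\ell$ is strictly larger for smaller $\sigma_\ell$. This is the ordering suggested in \cite{ZL}. However, the law has full support, so the direction itself does not converge. The second claim in (i) is an analogue of Burke's theorem for queues \cite{Bu}.
\end{rmk}

The Bingham laws are the only ones of this kind.

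\begin{thm}\label{t:char}
Let $\omega=1$, and let the $a_k$ have a positive continuous density $f$. The chain $\xi_k$ has a reversible probability measure if and only if $f$ is a Bingham density.
\end{thm}

\begin{pf}
Sufficiency is Theorem~\ref{t:main}, after a rotation. For necessity, let $a(\xi,\eta)$ be the direction in the plane of $\xi$ and $\eta$ that is orthogonal to $\eta$. It is continuous for distinct directions $\xi,\eta$. In the polar coordinates above, the uniform measure is proportional to $\sin^{r-2}\alpha\,d\alpha\,dq$, and (\ref{polar}) is the map $(\alpha,q)\mapsto(\pi/2-\alpha,-q)$. The transition density is therefore
\begin{equation}\label{dens}
f(a(\xi,\eta))\cot^{r-2}\angle(\xi,\eta).
\end{equation}
A reversible measure thus has a density $h$, and
\begin{equation}\label{db}
h(\xi)f(a(\xi,\eta))=h(\eta)f(a(\eta,\xi))
\end{equation}
for almost every pair. Fix two distinct values of $\xi$ with $0<h(\xi)<\infty$ for which (\ref{db}) holds for almost every $\eta$. Solving for $h(\eta)$ shows that $h$ has a positive continuous version. For this version, (\ref{db}) holds for all distinct directions.

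If $\xi\perp\eta$, then (\ref{db}) reads $h(\xi)f(\xi)=h(\eta)f(\eta)$. Since $r\ge3$, any two directions are orthogonal to a common third one, so $hf$ is constant. Now fix a plane, and let $J$ be its rotation by a right angle. Substituting $h=\mathrm{const}/f$ in (\ref{db}) gives $f(\xi)f(J\xi)=f(\eta)f(J\eta)$ for all $\xi,\eta$ in that plane.

Up to signs, any two orthonormal bases are joined by finitely many rotations of two basis vectors at a time. Hence $\log f$ has the same sum over every orthonormal basis. Gleason's theorem \cite{Gl} states that a nonnegative function with this property on the unit sphere of $\R^r$, $r\ge3$, is a quadratic form. Apply it to $\log f$ plus a large constant. \qed
\end{pf}

We return to Algorithm~\ref{a1} on finite matrices. For a law $\nu$ on directions, write
\[
\mathcal I(\nu)=\iint\log|\langle a,c\rangle|\,\nu(da)\,\nu(dc).
\]

\begin{thm}\label{t:fin}
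Let $A_n$ be matrices of rank $r$ whose column laws $\mu_n$ converge weakly to $\mu$. Then, for every continuous function $\phi$ on directions,
\[
\frac1k\sum_{t=1}^k\phi(\xi_t)\rightsquigarrow\int\phi\,d\pi_1 .
\]
If $\omega\neq1$, or if $\mathcal I(\mu_n)\to\mathcal I(\mu)$, then also $k^{-1}\log\|A_nx_k-A_nx_\star\|\rightsquigarrow\lambda_1$, with $\lambda_1$ given by (\ref{lyap}).
\end{thm}

\begin{pf}
The update of $\xi$ is continuous unless $\omega=1$ and $a=\pm\xi$, where we define it arbitrarily. The first claim follows from Lemma~\ref{l:stab} and Theorem~\ref{t:main}(ii).

For the second, put $\psi(\xi,a)=\frac12\log(1-\omega\bo\langle a,\xi\rangle^2)$. Then $\log(\|y_k\|/\|y_0\|)=\sum_{t\le k}\psi(\xi_{t-1},a_t)$. The truncation $\psi_\delta=\max\{\psi,\log\delta\}$ is continuous. By the martingale strong law, $\psi_\delta(\xi_{t-1},a_t)$ may be replaced in time averages by $\int\psi_\delta(\xi_{t-1},a)\,\mu_n(da)$. These integrals converge uniformly as $n\to\infty$. So the first claim gives
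\[
\frac1k\sum_{t=1}^k\psi_\delta(\xi_{t-1},a_t)\rightsquigarrow\iint\psi_\delta\,d\pi_1\,d\mu ,
\]
and the right side tends to $\lambda_1$ as $\delta\to0$. If $\omega\ne1$, then $\psi_\delta=\psi$ for $\delta\le|1-\omega|$, and we are done.

If $\omega=1$ and $t\ge2$, then $\xi_{t-1}\perp a_{t-1}$, and so
\begin{equation}\label{bessel}
1-\langle a_t,\xi_{t-1}\rangle^2\ge\langle a_t,a_{t-1}\rangle^2 .
\end{equation}
Hence $0\le(\psi_\delta-\psi)(\xi_{t-1},a_t)\le\log^+(\delta/|\langle a_t,a_{t-1}\rangle|)$. The time average of this bound tends to
\[
\iint\log\max\{\delta,|\langle a,c\rangle|\}\,\mu_n(da)\,\mu_n(dc)-\mathcal I(\mu_n).
\]
As $n\to\infty$, this converges to the same expression for $\mu$, which tends to zero with $\delta$. \qed
\end{pf}

By (\ref{bessel}), the error never vanishes if $y_1\ne0$ and no two nonzero columns are orthogonal.

The hypotheses of Theorem~\ref{t:fin} hold for typical matrices with the given singular values. Let $Y_n\in\R^{r\times n}$ have independent, uniformly distributed unit columns, conditioned on the event
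\begin{equation}\label{cond}
\|n^{-1}Y_nY_n^T-\Theta\|_F\le2/\sqrt n .
\end{equation}
No Bingham law enters this definition. It emerges by the Gibbs conditioning principle \cite{Cs}, of which we need the following form.

\begin{thm}\label{t:typ}
Almost surely, the following statements hold.
\begin{enumerate}
\item[(i)] The column laws $\mu_n$ of $Y_n$ converge weakly to $\mu$, and $\mathcal I(\mu_n)\to\mathcal I(\mu)$.
\item[(ii)] If $X_n$ is an independent copy of $Y_n$, then both the column laws and the row laws of $A_n=X_n^T\Theta^{-1/2}Y_n$ converge weakly to $\mu$.
\end{enumerate}
\end{thm}

\begin{pf}
(i) Under $\mu^{\otimes n}$ we have $\E\|n^{-1}YY^T-\Theta\|_F^2\le1/n$, so (\ref{cond}) has probability at least $3/4$. On this event, the density of $\mu^{\otimes n}$, which is proportional to $e^{-\tr(BYY^T)}$, varies by a factor of at most $e^{4\|B\|_F\sqrt n}$. The law of $Y_n$ is therefore bounded by $\frac43e^{4\|B\|_F\sqrt n}\mu^{\otimes n}$.

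Under $\mu^{\otimes n}$, the empirical mean of a continuous function deviates from its expectation by a fixed amount with probability at most $Ce^{-cn}$. The same is true of the $U$-statistic with kernel $\log|\langle a,c\rangle|$. Indeed, this kernel has exponential moments near zero, and Hoeffding's representation \cite[Section 5]{Ho} reduces its Chernoff bound to that of $\lfloor n/2\rfloor$ independent terms. The diagonal terms of $\mathcal I(\mu_n)$ vanish. Since $e^{4\|B\|_F\sqrt n-cn}$ is summable, the Borel--Cantelli lemma proves (i) with the columns written in the standard basis.

Passing to a singular basis applies an orthogonal matrix $O_n$, which does not change $\mathcal I$. By (\ref{cond}), every limit point of $O_n$ commutes with $\Theta$. It then commutes with $B$, by Lemma~\ref{l:B}, and so preserves $\mu$. This proves (i).

(ii) In the orthonormal basis $X_n^T(X_nX_n^T)^{-1/2}$ of $\mathcal R(A_n)$, the columns of $A_n$ are those of $(X_nX_n^T)^{1/2}\Theta^{-1/2}Y_n=\sqrt n\,(I+o(1))Y_n$. Their law converges to $\mu$ by the proof of (i), and the change of basis is handled as before. The rows are treated symmetrically. \qed
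\end{pf}

\section{Equilibrium directions of the REGS method}\label{s4}
In this section $\omega=1$. Algorithm~\ref{a2} is the REGS method in the form given by Du \cite{Du}.

\begin{alg}\label{a2}
The REGS method
\begin{enumerate}[]
\item INPUT: $A$, $b$, $x_0\in\R^n$, $z_0\in\mathcal R(A^T)$
\item For $k=1,2,\dots$ do
\item \quad Compute $x_k$ by one step of Algorithm~\ref{a1}
\item \quad Independently draw a row index $i$ with probability $\|A^{(i)}\|^2/\|A\|_F^2$
\item \quad Set $z_k=z_{k-1}+\dfrac{A^{(i)}(x_k-z_{k-1})}{\|A^{(i)}\|^2}\,(A^{(i)})^T$
\item End for
\end{enumerate}
\end{alg}

Put $w_k=V^T(z_k-x_\star)$, so that $\|w_k\|=\|z_k-x_\star\|$. Since $V^T(x_k-x_\star)=\Theta^{-1/2}y_k$, we have
\begin{equation}\label{rec2}
y_k=(I-a_ka_k^T)y_{k-1},\qquad w_k=w_{k-1}+c_kc_k^T(\Theta^{-1/2}y_k-w_{k-1}),
\end{equation}
where the $c_k$ are independent samples from the row law. The error of the method is the pair $(y_k,w_k)$. Its mean is known.

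\begin{thm}[{\cite[Theorem 6]{ZL}}]\label{t:ZL2}
We have $\E[w_k^{(\ell)}]=(1-\theta_\ell)^k\big(w_0^{(\ell)}+k\sqrt{\theta_\ell}\,y_0^{(\ell)}\big)$.
\end{thm}

The factor $k$ appears because the row and column steps have the same mean rates. When both laws equal $\mu$, the two steps also have the same almost sure rate, so neither of them dominates exponentially. Nevertheless, $w_k$ dominates in equilibrium. The next lemma is in the spirit of the nonexistence theorem of Bougerol and Picard \cite{BP} for critical affine recursions.

\begin{lem}\label{l:regs}
Let all $a_k$ and $c_k$ be independent with law $\mu$. Then the direction of $(y_k,w_k)$ in $\R^{2r}$ has a unique stationary law. Under this law, $y=0$ and the direction of $w$ has law $\pi_1$.
\end{lem}

\begin{pf}
The sets $\{y=0\}$ and $\{y\ne0\}$ are both invariant almost surely. On the first, Theorem~\ref{t:main}(ii) applies to $w$. It remains to exclude a stationary law on the second.

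\emph{Step 1.} Let $S_k=\log(\|y_k\|/\|y_0\|)=\sum_{t\le k}\log|\langle\xi_{t-1},\xi_t\rangle|$. Let $S_k'$ be an independent process of the same kind, possibly with another initial direction. We claim that
\begin{equation}\label{half}
\Pr(S_k'-S_k>L)\to\tfrac12\quad\text{for every }L\in\R.
\end{equation}
Condition on $\xi_0,\xi_2,\xi_4,\dots$. The increments $Z_j=S_{2j}-S_{2j-2}$ are then independent. Their laws have no atoms. Indeed, $\xi_{2j-1}$ has a conditional density by (\ref{dens}), and the level sets of $\eta\mapsto|\langle\xi_{2j-2},\eta\rangle\langle\eta,\xi_{2j}\rangle|$ are null.

Write $Q(Z,\delta)=\sup_x\Pr(x\le Z\le x+\delta)$ for these conditional laws. For some $\delta>0$, the event $Q(Z_j,\delta)\le1/2$ has positive probability in equilibrium. By Doeblin's condition it occurs for infinitely many $j$, almost surely. The Kolmogorov--Rogozin inequality \cite[Chapter III]{Pe} states that
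\[
Q\Big(\sum_jZ_j,L\Big)\le\frac{CL}{\delta}\Big(\sum_j\big(1-Q(Z_j,\delta)\big)\Big)^{-1/2}\qquad(L\ge\delta).
\]
For odd $k$, the last term of $S_k$ is conditionally independent of the others and cannot increase $Q$. Averaging over the conditioning gives $\sup_x\Pr(|S_k-x|\le L)\to0$.

If the two initial directions agree, then $S_k'-S_k$ is symmetric, and (\ref{half}) follows. In general, Doeblin's condition lets us couple the chain behind $S'$ with a chain started at $\xi_0$, both independent of $S$, so that the two eventually coincide. Their sums eventually differ by a finite random constant, which does not affect (\ref{half}).

\emph{Step 2.} Suppose that there is a stationary law on $\{y\neq0\}$. Choosing the overall sign at random, we obtain a stationary law for $(\xi_k,W_k)=(y_k,w_k)/\|y_k\|$. Sample $\xi_0$ from its marginal, and sample $W_0$ and $\widetilde W_0$ conditionally independently given $\xi_0$. Drive both copies with the same $a_k$ and $c_k$. Each copy is stationary, so the differences $W_k-\widetilde W_k$ are tight.

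By (\ref{rec2}), the difference of the two copies of $w$ obeys (\ref{rec}) with $c_k$ in place of $a_k$. So, on the event $W_0\ne\widetilde W_0$,
\[
\log\|W_k-\widetilde W_k\|=\log\|W_0-\widetilde W_0\|+S_k'-S_k ,
\]
where $S'$ and $S$ are independent given the initial data. By (\ref{half}), tightness forces $W_0=\widetilde W_0$ almost surely. Thus $W$ is a function of $\xi$ under the stationary law.

It follows that $w_1=\|y_1\|W_1$ is almost surely a function of $y_1$, and so does not depend on $c_1$. By (\ref{rec2}), this requires $\Theta^{-1/2}y_1=w_0$ almost surely. That is impossible, because $y_1$ has no atoms given $(y_0,w_0)$. \qed
\end{pf}

\begin{thm}\label{t:regs}
Let $A_n$ be matrices of rank $r$ whose column laws and row laws both converge weakly to $\mu$, as in Theorem~\ref{t:typ}(ii). Then, for every continuous function $\phi$ on directions and every $\delta>0$, Algorithm~\ref{a2} satisfies
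\[
\frac1k\sum_{t=1}^k\phi\Big(\frac{w_t}{\|w_t\|}\Big)\rightsquigarrow\int\phi\,d\Bing(-B),\qquad
\frac1k\,\#\{t\le k:\|y_t\|\ge\delta\|w_t\|\}\rightsquigarrow0 .
\]
Terms with $w_t=0$ may be assigned any fixed value.
\end{thm}

\begin{pf}
The second moments of the column laws converge, so the matrix $\Theta_n$ of $A_n$ tends to $\Theta$. We apply Lemma~\ref{l:stab} to the direction of $(y_k,w_k)$, with driving variable $(a_k,c_k,\Theta_n)$. The update is continuous wherever the new vector is nonzero. For each state, this holds for $\mu\otimes\mu$-almost every $(a,c)$. Lemma~\ref{l:regs} gives the unique stationary law. Both observables are continuous on the set $\{y=0\}$, which carries that law. \qed
\end{pf}

\begin{rmk}
The two methods share the law $\Bing(-B)$, but for different vectors. For the RGS method it governs $Ax_k-Ax_\star$ in the basis $u_\ell$. For the REGS method it governs $z_k-x_\star$ in the basis $v_\ell$. The direction of $Az_k-Ax_\star$ is therefore distributed as that of $\Theta^{1/2}\xi$ with $\xi\sim\Bing(-B)$, which is tilted towards the large singular values. The second limit in Theorem~\ref{t:regs} is a pathwise counterpart of the factor $k$ in Theorem~\ref{t:ZL2}: the error of $z_k$ exceeds any fixed multiple of the RGS error for almost all iterations.
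\end{rmk}

\section{High-dimensional limit and examples}\label{s5}
We now evaluate (\ref{eq}) and (\ref{lyap}) as $r\to\infty$, for any fixed $\omega\in(0,2)$. We need to relate a Bingham parameter to its moments. The comparison in (i) below is the one used for rejection sampling in \cite{KGM}.

\begin{lem}\label{l:gauss}
There are numbers $\delta_r\to0$ with the following property. Let $B$ be any diagonal matrix, shifted by a multiple of $I$ so that the numbers $\gamma_\ell=1/(2\beta_\ell)$ are positive and sum to one. Put $\Gamma=\diag(\gamma_\ell)$, and let $g\sim\mathcal N(0,\Gamma)$.
\begin{enumerate}
\item[(i)] $\Bing(B)$ is bounded by $e^{\delta_rr}$ times the law of $g/\|g\|$.
\item[(ii)] The moments $m_\ell=\E[(a^{(\ell)})^2]$ of $\Bing(B)$ satisfy $|1-m_\ell/\gamma_\ell|\le\delta_r(1+rm_\ell)$.
\end{enumerate}
\end{lem}

\begin{pf}
Put $q(a)=a^T\Gamma^{-1}a$. The density of $g/\|g\|$ is proportional to $q^{-r/2}$. Relative to this law, $\Bing(B)$ has density $\chi(q/r)/Z$, where $\chi(x)=(xe^{1-x})^{r/2}\le1$ and $Z$ is the normalizing constant.

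Write $g=\Gamma^{1/2}\zeta$, so that $q(g/\|g\|)=\|\zeta\|^2/\|g\|^2$ and $\|g\|^2-1=\sum_\ell\gamma_\ell((\zeta^{(\ell)})^2-1)$. Fix a small $\varepsilon>0$. At most $16/\varepsilon^2$ of the $\gamma_\ell$ exceed $\varepsilon^2/16$. With probability bounded below in terms of $\varepsilon$, all the corresponding $(\zeta^{(\ell)})^2$ lie within $\varepsilon/2$ of one. The rest of the sum has variance at most $\varepsilon^2/8$, so it is at most $\varepsilon/2$ in modulus with probability at least $1/2$. Hence $|\|g\|^2-1|\le\varepsilon$ with probability at least some $c_\varepsilon>0$. Since $\|\zeta\|^2/r\to1$ in probability, $Z\ge\frac12c_\varepsilon e^{-C\varepsilon^2r}$ for large $r$. Thus $Z\ge e^{-o(r)}$ uniformly in $B$, which proves (i). It also follows that, under $\Bing(B)$ and uniformly in $B$,
\begin{equation}\label{tail}
\E\big[\,|q-r|\,;\ |q-r|>\varepsilon r\big]\le Z^{-1}\sup_{|x-1|>\varepsilon}r|x-1|\chi(x)\to0 .
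\end{equation}

On the sphere, the function $\phi=(a^{(\ell)})^2$ satisfies $\Delta\phi=2-2r\phi$ and $\nabla\phi\cdot\nabla(q/2)=2\phi\,(1/\gamma_\ell-q)$. Integration by parts against $e^{-q/2}$ shows that these two expressions have the same mean. Therefore
\[
1-m_\ell/\gamma_\ell=\E[\phi\,(r-q)] .
\]
By (\ref{tail}), the right side is at most $\varepsilon rm_\ell+o(1)$ in modulus, which proves (ii). \qed
\end{pf}

Put $t_\ell=r\theta_\ell$, so that the $t_\ell$ have average one. We assume that they stay in a fixed compact subset of $(0,\infty)$ and that their empirical law converges to $\rho$. We also assume that, for each fixed $i$, the $i$th smallest of them converges to a limit $s_i$. With $s_-=\min\operatorname{supp}\rho$, we have $s_1\le s_2\le\dots\le s_-$. Define
\[
H(s)=\tau\int\frac{st}{t-s}\,\rho(dt)\quad(0<s<s_-),\qquad s_c=\sup\{s<s_-:H(s)<1\}.
\]
The function $H$ is continuous and strictly increasing.

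\begin{thm}\label{t:high}
Under these assumptions, the following statements hold as $r\to\infty$.
\begin{enumerate}
\item[(i)] For each fixed $d$, we have $r\lambda_d\to-\omega\min\{s_d,s_c\}$.
\item[(ii)] Suppose that $s_1<s_2$, and put $s_*=\min\{s_1,s_c\}$. Under $\pi_1$, uniformly in $\ell<r$,
\[
\E[(\xi^{(r)})^2]\to\max\{1-H(s_1),0\},\qquad
\E[(\xi^{(\ell)})^2]=(1+o(1))\,\frac\tau r\,\frac{s_*t_\ell}{t_\ell-s_*}.
\]
\end{enumerate}
\end{thm}

\begin{pf}
Lemma~\ref{l:gauss}(ii), applied to $\mu$, shows that we may take $\beta_\ell=r/(2\hat t_\ell)$, where $\hat t_\ell=(1+o(1))t_\ell$ uniformly in $\ell$.

We first prove (ii). For the law $\pi_1=\Bing(-B/\tau)$, the numbers in Lemma~\ref{l:gauss} are
\[
\tilde\gamma_\ell=\frac\tau r\,\frac{\hat s\,\hat t_\ell}{\hat t_\ell-\hat s},
\]
where $\hat s\in(0,\hat t_r)$ is determined by $\sum_\ell\tilde\gamma_\ell=1$. This sum is increasing in $\hat s$, and at a fixed $s<s_1$ it converges to $H(s)$. Hence $\hat s\to s_*$. Since $s_*<s_2$, the numbers $r\tilde\gamma_\ell$ with $\ell<r$ are bounded. Lemma~\ref{l:gauss}(ii) then gives $\E[(\xi^{(\ell)})^2]=(1+o(1))\tilde\gamma_\ell$ for $\ell<r$. The sum of these moments tends to $H(s_*)=\min\{H(s_1),1\}$, which proves (ii).

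For (i) we use a result of Guionnet and Husson \cite[Proposition 1]{GH}. Let $D_r$ be symmetric $r\times r$ matrices of bounded norm. Suppose that their spectral laws converge to $\nu$ and that their $d$ largest eigenvalues converge to $h_1,\dots,h_d$. Then, for $N$ uniform on $\G_d$,
\begin{equation}\label{gh}
\frac2r\log\E\,e^{\frac r{2\tau}\tr(D_rN)}\to\sum_{i=1}^d\Big[\inf_{v>h_i}\Big\{\frac v\tau-\int\log(v-x)\,\nu(dx)\Big\}-1+\log\tau\Big].
\end{equation}
The case where $h_i$ is the upper edge of $\operatorname{supp}\nu$ follows by raising the top eigenvalues slightly, since the left side is Lipschitz in $D_r$.

Take $D_r=\diag(1/\hat t_\ell+\varepsilon t_\ell)$ with $|\varepsilon|$ small. The left side of (\ref{gh}) is convex in $\varepsilon$, and its derivative at zero is $(r/\tau)\,\E_{\pi_d}\tr(\Theta N)$. On the right side, substitute $v=1/s+\varepsilon s$ with $0<s<s_i$. Since
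\[
v-(1/t+\varepsilon t)=(1/s-1/t)(1-\varepsilon st),\qquad\int t\,\rho(dt)=1,
\]
the expression in braces equals
\[
\frac1{\tau s}-\int\log\Big(\frac1s-\frac1t\Big)\rho(dt)+\varepsilon s\Big(1+\frac1\tau\Big)+O(\varepsilon^2),
\]
uniformly in $s$. The part without $\varepsilon$ is bounded below and has derivative $(H(s)-1)/(\tau s^2)$. Its minimizing sequences therefore converge to $\min\{s_i,s_c\}$. Hence the right side of (\ref{gh}) has derivative $(1+1/\tau)\sum_i\min\{s_i,s_c\}$ at $\varepsilon=0$. By convexity the derivatives converge, that is,
\begin{equation}\label{ray}
r\,\E_{\pi_d}\tr(\Theta N)\to(1+\tau)\sum_{i=1}^d\min\{s_i,s_c\}.
\end{equation}

It remains to linearize the logarithm in (\ref{lyap}). Put $Y=a^TNa$, so that $\E Y=\E_{\pi_d}\tr(\Theta N)=O(1/r)$. On $\{Y\le\varepsilon\}$, the linearization has relative error $O(\varepsilon)$. On $\{Y>\varepsilon\}$, we use $|\log(1-\omega\bo Y)|\le Y/(1-Y)$.

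Suppose for the moment that $a=g/\|g\|$, with $g$ as in Lemma~\ref{l:gauss}, so that $Y/(1-Y)=\|Ng\|^2/\|(I-N)g\|^2$. The variances of $g$ are all of order $1/r$. Comparison with chi-square variables shows that this ratio has a bounded second moment and that $\Pr(Y>\varepsilon)\le e^{-c_\varepsilon r}$ for large $r$, uniformly in $N$. By the Cauchy--Schwarz inequality and Lemma~\ref{l:gauss}(i), the event $\{Y>\varepsilon\}$ contributes an exponentially small amount under $\mu$ as well.

Since $\omega\bo(1+\tau)/2=\omega$, formulas (\ref{lyap}) and (\ref{ray}) now give
\[
r(\lambda_1+\dots+\lambda_d)\to-\omega\sum_{i=1}^d\min\{s_i,s_c\}.
\]
Taking differences in $d$ proves (i). \qed
\end{pf}

\begin{rmk}
The condition $H(s)<1$ is equivalent to $\frac\omega2\int t^2/(t-s)\,\rho(dt)<1$. This has the form of the critical stepsize found in \cite{PLPP} for the decay of the loss, in a different model and with the dimension tending to infinity before the time. Theorem~\ref{t:high} shows that here the same threshold governs the equilibrium direction and each of the leading almost sure exponents. A singular value below the threshold has its own exponent, asymptotic to $-\omega\sigma_\ell^2/\|A\|_F^2$, as the means in Theorem~\ref{t:ZL} suggest. All further exponents of fixed index share the value $-\omega s_c/r$ to leading order.
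\end{rmk}

We close with two examples for the standard method. In both, all but finitely many $t_\ell$ tend to one. Then $H(s)=s/(1-s)$ and $s_c=1/2$.

\begin{exa}
Let there be one outlier $s_1=s<1$. The mean squared overlap of the error direction with $u_r$ tends to
\[
\frac{1-2s}{1-s}\quad\text{if }s<\tfrac12,\qquad\qquad 0\quad\text{if }s\ge\tfrac12 .
\]
For small $s$ the overlap is close to one, in line with the experiments in \cite{ZL}, whose matrices have one tiny singular value. For $s=0.6$ the smallest singular value is still simple and well separated, and the mean error still aligns with $u_r$. Yet the error of a run is asymptotically orthogonal to $u_r$.
\end{exa}

\begin{exa}
Let there be three outliers $s_1=0.1$, $s_2=0.3$ and $s_3=0.8$. The four slowest rates of the mean error, multiplied by $r$, tend to $-0.1$, $-0.3$, $-0.8$ and $-1$. In contrast,
\[
r(\lambda_1,\lambda_2,\lambda_3,\lambda_4)\to(-0.1,\,-0.3,\,-0.5,\,-0.5).
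\]
The mean squared overlap with the smallest singular vector tends to $8/9$. By Theorem~\ref{t:regs}, the same value holds for the direction of $z_k-x_\star$ in the REGS method.
\end{exa}

\end{document}
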